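# The worst-case order of the Lagrange–Newton method for problems with bang-singular-bang optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange–Newton (SQP) method is studied for control-affine problems with a bounded scalar control and free terminal state. The reference extremal is bang-singular-bang and satisfies the strong second-order condition given by Goh's transformation. If the initial error and the initial defect in the state and adjoint equations are uniformly small, then states and adjoints converge uniformly with R-order at least $(1+\sqrt5)/2$. This number cannot be improved. For a smooth problem with six states we construct admissible starting controls, differing from the optimal one by arbitrarily small smooth functions, from which the order is exactly $(1+\sqrt5)/2$ and the controls do not converge in $L_1$. From the same starting points, Felgenhauer's inexact modification of the method converges quadratically.

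*2020 Mathematics Subject Classification.* 49M15, 49K15, 90C55.

*Key words and phrases.* Bang-singular-bang control, Lagrange–Newton method, Goh transformation, order of convergence, loss of derivatives.

## 1. Introduction

In a control-affine problem with bound constraints, the maximum principle determines the control through the switching function. On a bang arc, the sign of this function is all that is needed. On a singular arc of first order the function vanishes, and the control has to be recovered from its second derivative. An iteration which approximates the switching function well in the maximum norm may therefore approximate the control badly.

For problems whose second variation is coercive in the control, local quadratic convergence of the Lagrange–Newton method is classical [1, 2]. Recent results for iterations in the control alone are given in [6, 9]. For bang-bang solutions, Newton's method has been analyzed through metric regularity; see [15] and the survey [11]. In the presence of singular arcs, coercivity holds only for the primitive of the control variation [3, 10]. Here quadratic convergence is known for a shooting method with prescribed arc structure [4].

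The closest earlier work is Felgenhauer's paper [8], which builds on [7]. It changes the Lagrange–Newton iteration in two ways. The algebraic definition of the switching function is replaced by a differential equation, and the linearization is made inexact so that it keeps its symmetry under Goh's transformation. Both changes are introduced as aids to the analysis. Local solvability of the subproblems is shown in general, and convergence of states and adjoints in $L_2$, with order $3/2$, is proved for a constant control vector field. In that case, however, neither change has any effect on the iterates.

This leads to two questions for state-dependent control fields: (i) does the classical method converge without these changes; and (ii) if so, is anything lost by omitting them? To our knowledge, neither has been considered. The answer to both is yes.

Section 2 contains the assumptions: a scalar control, a free terminal state, and the structural and second-order conditions of [8]. In Section 3.1 the two methods are written in a common form, in which they differ by one term containing the defect of the current iterate. Section 3.2 shows that, for small initial error and defect, the errors of the classical method satisfy
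$$e_{j+1}\le c\,e_j\,e_{j-1}$$
(Theorem 3.2). This is the recursion known from the secant method [14], and it gives the R-order $\varphi=(1+\sqrt5)/2$. For comparison, the same estimate yields quadratic convergence of the inexact method (Proposition 3.4).

Section 4 contains the main result, Theorem 4.1. For a particular smooth problem and suitable starting points, the order is exactly $\varphi$, and the controls keep an oscillation of fixed amplitude. This happens although every iterate has the correct arc structure and the exact junction times. Unlike the ringing observed in collocation methods (see, e.g., [13]), the effect involves no discretization. It is a worst-case result, and we make no claim about typical starting points.

**Notations.** We write $\|\cdot\|_q$ for the norm of $L_q(0,T)$, $(\cdot,\cdot)$ for the scalar product of $L_2$, and $W^l_q$ for Sobolev spaces. Further,
$$\|\phi\|_{-1}=\max_{0\le t\le T}\Big|\int_0^t\phi\,ds\Big|,\qquad \|(y,b)\|^2=\|y\|_2^2+b^2 .$$
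Jacobians are denoted by a prime, and $[f,g]=g'f-f'g$. The set $\operatorname{Sign}s$ is $\{s/|s|\}$ for $s\ne0$ and $[-1,1]$ for $s=0$. We write $\partial=d/dt$ and $\mathrm i=\sqrt{-1}$.

## 2. The problem. Assumptions

Consider the problem

**(CP)** minimize $k(x(T))$ subject to
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_{\rm in}\in\mathbb R^n,\qquad |u|\le1\quad\text{a.e. on }[0,T].$$

**(H0)** *The functions $f,g,k$ have locally Lipschitz continuous second derivatives.*

We combine state and adjoint into $\lambda=(x,p)$ and put
$$h_f=p^\top f(x),\qquad h_g=p^\top g(x),\qquad h_{fg}=p^\top[f,g](x),$$
$$\mathbb J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix},\qquad F=\mathbb J\nabla h_f,\qquad G=\mathbb J\nabla h_g .$$
Direct differentiation gives
$$\nabla h_g^\top G=0,\qquad \nabla h_g^\top F=h_{fg},\qquad G'F-F'G=\mathbb J\nabla h_{fg}.\tag{2.1}$$
The maximum principle reads

**(VI)**
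$$\dot\lambda=F(\lambda)+uG(\lambda),\qquad x(0)=x_{\rm in},\qquad p(T)=-\nabla k(x(T)),$$
$$\sigma=h_g(\lambda),\qquad u\in\operatorname{Sign}\sigma .$$

Let $w^*=(\lambda^*,u^*)$ be a solution with switching function $\sigma^*$. We impose the following two conditions from [8].

**(H1)** *There are $0<t_1<t_2<T$ such that $\sigma^*\neq0$ on $[0,t_1)\cup(t_2,T]$ and $\operatorname{ess\,sup}_{(t_1,t_2)}|u^*|<1$.*

**(H2)** *There is $m>0$ such that*
$$z(T)^\top\nabla^2k(x^*(T))z(T)-\int_0^T\big(z^\top H^*_{xx}z+2z^\top H^*_{xu}v\big)dt\ \ge\ m\,\|(y,y(T))\|^2\tag{2.2}$$
*for all $v\in L_2$ vanishing outside $[t_1,t_2]$.*

Here $H=h_f+uh_g$, the star means evaluation along $w^*$, and
$$y(t)=\int_0^tv\,ds,\qquad \dot z=(f'(x^*)+u^*g'(x^*))z+g(x^*)v,\quad z(0)=0 .$$
Condition (H2) is the Goh-type condition of [8], written in the original variables. For its role as a sufficient optimality condition see [3, Theorem 5.5].

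## 3. The Lagrange–Newton iteration

### 3.1. The subproblems (LN$_\vartheta$)

An iterate is a pair $w=(\lambda,u)\in W^1_\infty\times L_\infty$ with $|u|\le1$. Functions written without argument are evaluated at $\lambda(t)$. Put
$$d=F+uG-\dot\lambda,\qquad \mathcal A=F'+uG',\qquad K=\nabla^2k(x(T)).$$
The error and the defect of $w$ are measured by
$$e=\|\lambda-\lambda^*\|_\infty+\|u-u^*\|_{-1},\qquad D=\|d\|_\infty,\qquad D_G=\|G'd\|_\infty .$$
Throughout this section $e+D\le1$. The constants $C$ and the symbols $O(\cdot)$, which refer to the maximum norm, are uniform in $w$. In particular, $\dot\lambda$ is bounded, $G'$ and $\nabla h_{fg}$ are uniformly Lipschitz in $t$, and $D_G\le CD$.

The Lagrange–Newton method linearizes the equations of (VI). The next iterate $w^+=(\lambda+\ell,u+v)$ solves
$$\dot\ell=\mathcal A\ell+Gv+d,\qquad \sigma^+=h_g+\nabla h_g^\top\ell,\tag{3.1}$$
$$\ell_x(0)=x_{\rm in}-x(0),\qquad (K,\mathrm{Id})\,\ell(T)=-p(T)-\nabla k(x(T)),\tag{3.2}$$
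$$u^+\in\operatorname{Sign}\sigma^+ .\tag{3.3}$$
This is the optimality system of the usual SQP subproblem.

Following [8], we apply Goh's transformation at the iterate:
$$y(t)=\int_0^tv\,ds,\qquad \chi=\ell-Gy .$$
For $\vartheta\in\{0,1\}$ let
$$N_\vartheta=\nabla h_{fg}-\vartheta\,\nabla^2h_g\,d .$$
By (2.1),
$$\partial G-\mathcal AG=\mathbb JN_1 .\tag{3.4}$$
Hence (3.1) gives $\dot\chi=\mathcal A\chi-\mathbb JN_1y+d$ and $\sigma^+=h_g+G^\top\mathbb J\chi$. Differentiate the second relation, using (3.4), $\mathcal A^\top\mathbb J+\mathbb J\mathcal A=0$ and $\partial h_g=h_{fg}-\nabla h_g^\top d$. It follows that (3.1)–(3.3) is the case $\vartheta=1$ of the following problem.

**(LN$_\vartheta$)** Find $v$, $\ell=\chi+Gy$ and $\sigma^+$ satisfying (3.2), (3.3) and
$$\dot\chi=\mathcal A\chi-\mathbb JN_\vartheta\,y+d,\tag{3.5}$$
$$\dot\sigma^+=h_{fg}+N_\vartheta^\top\ell,\qquad \sigma^+(T)=(h_g+\nabla h_g^\top\ell)(T).\tag{3.6}$$

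The case $\vartheta=0$ is the inexact subproblem (LVI$^j_G$) of [8]. In the notation used there, $\chi=(\zeta,\eta)$ and $-\mathbb JN_0=(B_1^j,-(M^j)^\top)$. From now on we write $N=N_\vartheta$ and $r=N^\top G$.

We shall use one estimate for linear boundary value problems. The system
$$\dot\chi=\mathcal A\chi+\phi,\qquad \chi_x(0)=0,\qquad (K,\mathrm{Id})\chi(T)=\gamma$$
has a unique solution, and
$$\|\chi\|_\infty\le C(\|\phi\|_{-1}+|\gamma|).\tag{3.7}$$
Indeed, $\mathcal A$ is bounded and block triangular. After subtracting the primitive of $\phi$, one applies Gronwall's lemma forward to the $x$-component and then backward to the $p$-component.

For $(y,b)\in L_2\times\mathbb R$, let $\chi_w=\chi_w[y,b]$ be the solution for $\phi=-\mathbb JNy$ and $\gamma=-(K,\mathrm{Id})G(\lambda(T))b$. Then
$$\|\chi_w\|_\infty\le C(\|y\|_1+|b|).\tag{3.8}$$
Define the continuous quadratic form
$$\Omega_w(y,b)=\int_0^T\big(ry^2+yN^\top\chi_w\big)dt-b\,(\nabla h_g^\top\chi_w)(T).$$
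Let $I_\delta=[t_1-\delta,t_2+\delta]$. Denote by $\mathcal Y_\delta$ the space of pairs $(y,b)$ with $y=0$ to the left of $I_\delta$ and $y=b$ to the right of it.

The next lemma extends [8, Lemma 3.2] to $\vartheta=1$. It also requires $u-u^*$ to be small only in $\|\cdot\|_{-1}$. This is essential, since the iterates need not approach $u^*$ in $L_1$.

**Lemma 3.1.** *Assume* (H0)–(H2). *There are $\delta,m'>0$ such that, whenever $e+D$ is sufficiently small,*
$$r\ge m'\ \text{ a.e. on }I_\delta\subset(0,T),\qquad \Omega_w(y,b)\ge m'\|(y,b)\|^2\ \text{ on }\mathcal Y_\delta .$$

*Proof.* First let $w=w^*$, and mark the corresponding objects by a star. For $v$ as in (H2) put
$$b=y(T),\qquad (z,q)=\chi_*[y,b]+Gy,\qquad \rho=\nabla h_g^\top(z,q).$$
The calculation leading to (3.6) gives $\dot\rho=r_*y+N_*^\top\chi_*$. Integration by parts yields $\Omega_*(y,b)=-(\rho,v)$. Moreover,
$$\partial(q^\top z)=\rho v-z^\top H^*_{xx}z-2z^\top H^*_{xu}v,\qquad z(0)=0,\quad q(T)=-Kz(T).$$
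Thus $-(\rho,v)$ is the left-hand side of (2.2). By density, $\Omega_*\ge m\|\cdot\|^2$ on $\mathcal Y_0$.

Insert $b=0$ and $L_2$-normalized indicator functions of shrinking intervals. By (3.8) we obtain $r_*\ge m$ on $[t_1,t_2]$. Since $r_*$ is continuous, $r_*\ge m/2$ on $I_\delta$ for small $\delta$.

For $(y,b)\in\mathcal Y_\delta$ write $y=y_0+y_1$, where $(y_0,b)\in\mathcal Y_0$ and $y_1$ vanishes outside $I_\delta\setminus I_0$. On this set $|y_0|\le|b|$, so (3.8) gives
$$\Omega_*(y,b)\ge m\|(y_0,b)\|^2+\tfrac m2\|y_1\|_2^2-C\|y_1\|_1\big(\|(y_0,b)\|+\|y_1\|_2\big).$$
As $\|y_1\|_1\le\sqrt{2\delta}\,\|y_1\|_2$, the form $\Omega_*$ is coercive on $\mathcal Y_\delta$ for small $\delta$.

For general $w$, the differences $N-N_*$ and $r-r_*$ are $O(e+D)$. The coefficients of the boundary conditions differ by $O(e)$, and
$$\mathcal A-\mathcal A_*=(u-u^*)G'(\lambda^*)+O(e).$$
The $W^1_1$-norm of $G'(\lambda^*)\chi_*$ is at most $C\|(y,b)\|$. An integration by parts therefore gives
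$$\|(\mathcal A-\mathcal A_*)\chi_*\|_{-1}\le Ce\,\|(y,b)\| .$$
By (3.7), $\|\chi_w-\chi_*\|_\infty\le C(e+D)\|(y,b)\|$. Hence $|\Omega_w-\Omega_*|\le C(e+D)\|(y,b)\|^2$, which proves the lemma. □

### 3.2. Local convergence

We write $e_j$ and $D_j$ for the error and defect of the $j$-th iterate. Recall that $\varphi=(1+\sqrt5)/2$.

**Theorem 3.2.** *Assume* (H0)–(H2). *There are $\varepsilon_0,\varepsilon_1,c>0$ with the following property. Every starting point with $|u^0|\le1$ and $e_0+D_0\le\varepsilon_0$ generates exactly one Lagrange–Newton sequence with $\|\lambda^j-\lambda^*\|_\infty\le\varepsilon_1$ for all $j$. It satisfies*
$$e_{j+1}\le c\,e_je_{j-1}\quad(j\ge1),\qquad e_j\le2^{-\varphi^j}\quad(j\ge0).$$

The proof rests on an estimate for a single step. Let $\mathcal U_\delta$ be the set of controls with $|u|\le1$ which equal $u^*$ outside $I_\delta$.

**Lemma 3.3.** *Assume* (H0)–(H2), *and let $\vartheta\in\{0,1\}$. There are $\varepsilon_1,\varepsilon_2>0$ such that, for $e+D\le\varepsilon_2$, problem* (LN$_\vartheta$) *has exactly one solution with $u^+\in\mathcal U_\delta$. This is also its only solution with $\|\lambda^+-\lambda^*\|_\infty\le\varepsilon_1$. The new error and defect satisfy*
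$$e^+\le Ce\,(e+\vartheta D_G),\qquad e^+\le e/2,\qquad D^+\le Ce .\tag{3.9}$$

*Proof.* Put $E=e(e+\vartheta D_G)$.

*Step 1: the residual of $w^*$.* Let
$$\bar\ell=\lambda^*-\lambda,\qquad \bar v=u^*-u,\qquad \bar y=\int_0^t\bar v\,ds,\qquad \bar\chi=\bar\ell-G\bar y .$$
Then $\bar\ell,\bar y,\bar\chi$ are $O(e)$, while for $\bar v$ we only know $|\bar v|\le2$. Taylor's formula and (3.4) give
$$\dot{\bar\chi}=\mathcal A\bar\chi-\mathbb JN\bar y+d+\phi,\qquad \phi=\bar v\,G'\bar\ell+(1-\vartheta)\bar y\,G'd+O(e^2).$$
In particular, $\dot{\bar\chi}=d+O(e)$. Consequently,
$$\bar v\,G'\bar\ell=\partial\big(\bar y\,G'\bar\chi+\tfrac12\bar y^2G'G\big)-\bar y\,G'd+O(e^2).$$
Thus $\phi$ is the derivative of an $O(e^2)$ function plus $-\vartheta\bar y\,G'd+O(e^2)$, and $\|\phi\|_{-1}\le CE$. The function $\bar\ell$ satisfies the first condition in (3.2) exactly and the second up to $O(e^2)$.

Now take any control $u^+$, and solve the linear equations (3.2), (3.5), (3.6). Put
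$$\tilde v=u^+-u^*,\qquad \tilde y=\int_0^t\tilde v\,ds,\qquad b=\tilde y(T),\qquad \rho=\sigma^+-\sigma^* .$$
By (3.7),
$$\lambda^+-\lambda^*=G\tilde y+\chi_w[\tilde y,b]+O(E).\tag{3.10}$$
Expanding $\dot\sigma^*=h_{fg}(\lambda^*)$ and $\sigma^*(T)=h_g(\lambda^*(T))$ at $\lambda$, we also find
$$\dot\rho=N^\top(\lambda^+-\lambda^*)+O(E),\qquad \rho(T)=\big(\nabla h_g^\top(\lambda^+-\lambda^*)\big)(T)+O(E).\tag{3.11}$$
An integration by parts then gives
$$-(\rho,\tilde v)=\Omega_w(\tilde y,b)+O(E)\,\|(\tilde y,b)\|.\tag{3.12}$$

*Step 2: solvability.* For the difference of the solutions belonging to two controls $u^+$, identity (3.12) holds without remainder. By Lemma 3.1, the continuous affine map $u^+\mapsto-\sigma^+$ is strictly monotone on $\mathcal U_\delta$.

A continuous strictly monotone variational inequality on a nonempty bounded closed convex subset of a Hilbert space has exactly one solution [12, Chapter III]. Hence exactly one $u^+\in\mathcal U_\delta$ satisfies (3.3) on $I_\delta$. For this control,
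$$\rho\,\tilde v\ge0\quad\text{a.e.},\tag{3.13}$$
because $\operatorname{Sign}$ is monotone. From (3.12) and Lemma 3.1 we get $\|(\tilde y,b)\|\le CE$. Then (3.8), (3.10) and (3.11) give
$$\dot\rho=r\tilde y+O(E),\qquad \|\rho\|_\infty\le CE.\tag{3.14}$$

By (H1), $|\sigma^*|$ is bounded away from zero outside $I_\delta$. So (3.3) holds on all of $[0,T]$ if $\varepsilon_2$ is small. Conversely, by (3.11), any solution with $\|\lambda^+-\lambda^*\|_\infty\le\varepsilon_1$ has $\|\rho\|_\infty\le C(\varepsilon_1+E)$. Its control thus lies in $\mathcal U_\delta$ if $\varepsilon_1$ and $\varepsilon_2$ are small.

*Step 3: the maximum norm.* Choose $M=CE\ge|b|$ so large that (3.14) implies $\dot\rho>0$ a.e. on $I_\delta\cap\{\tilde y>M\}$. Suppose that $(t',t'')$ is a component of $\{\tilde y>M\}$. It lies in $I_\delta$, and $\tilde y(t')=\tilde y(t'')=M$.

Since $\rho$ increases strictly there, some $t_0\in[t',t'']$ satisfies $\rho<0$ on $(t',t_0)$ and $\rho>0$ on $(t_0,t'')$. By (3.13), $\tilde y$ is nonincreasing on the first interval and nondecreasing on the second. Hence $\tilde y\le M$ on $(t',t'')$, a contradiction.

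The same argument applies to $-\tilde y$, so $\|\tilde y\|_\infty\le CE$. With (3.10) this gives $e^+\le CE$. For small $\varepsilon_2$ we obtain $e^+\le e/2\le\varepsilon_1$.

*Step 4: the new defect.* By (3.4) and (3.5),
$$\dot\lambda^+=F+u^+G+\mathcal A\ell-(1-\vartheta)\,y\,G'd .\tag{3.15}$$
Therefore
$$d^+=v\,G'\ell+(1-\vartheta)\,y\,G'd+O(\|\ell\|_\infty^2).\tag{3.16}$$
Since $\ell$ and $y$ are $O(e+e^+)$, we obtain $D^+\le Ce$. □

*Proof of Theorem 3.2.* Let $\varepsilon_0\le\min\{\varepsilon_1,\varepsilon_2/(1+C)\}$. By induction, Lemma 3.3 applies at every step, and $e_j+D_j\le(1+C)e_{j-1}$ for $j\ge1$. The first inequality in (3.9) gives $e_{j+1}\le ce_je_{j-1}$ with some $c\ge1$. Require also $c\varepsilon_0\le1/4$. Then $ce_j\le2^{-\varphi^j}$ for $j=0,1$, and hence for all $j$, since $\varphi^2=\varphi+1$. □

For the inexact method the defect drops out of (3.9). The control estimate below uses the $L_1$ argument of Brezis and Strauss [5].

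**Proposition 3.4.** *Assume* (H0)–(H2). *For sufficiently small $e_0+D_0$, the iteration* (LN$_0$) *is well defined in the sense of Theorem 3.2, and*
$$e_{j+1}\le c\,e_j^2,\qquad \|u^{j+1}-u^*\|_1\le c\,e_j .$$

*Proof.* Only the second inequality remains to be shown. For $\vartheta=0$, equation (3.6) can be differentiated again. With (3.15) we obtain $\rho\in W^2_\infty$ and
$$\ddot\rho=r_*\tilde v+O(e).$$
On $\{\rho=0\}$ we have $\ddot\rho=0$ a.e., so $\tilde v=O(e)$ there. On $\{\rho\ne0\}$, (3.13) gives $r_*|\tilde v|=\ddot\rho\operatorname{sgn}\rho+O(e)$.

Integrate this over each component of $I_\delta\cap\{\rho\ne0\}$. An end point at which $\rho=0$ contributes a nonpositive term. The two end points of $I_\delta$ contribute at most $2\|\dot\rho\|_\infty=O(e^2)$. Summation gives $\|\tilde v\|_1\le Ce$. □

**Remark 3.5.** Suppose that $G'(\lambda)^2=0$ for all $\lambda$, as is the case for constant $g$. For the Lagrange–Newton sequence, (3.16) then gives $G'(\lambda^j)d^j=O(e_{j-1}^2)$. By (3.9), the numbers $\hat e_j=e_j+e_{j-1}^2$ satisfy $\hat e_{j+1}\le C\hat e_j^2$. An example of order less than two therefore needs $(G')^2\not\equiv0$.

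## 4. Sharpness of the order

### 4.1. Test example

Fix $\psi\in C_c^\infty(1,2)$ with $\|\psi\|_2=1$. Fix also $\kappa\in C_c^\infty(2,3)$ with $\kappa=1$ on a nonempty open interval $I$. On $[0,5]$ consider

**(P)** minimize $k(x(5))$, where $k(x)=x_5-\tfrac12x_1-\tfrac12x_4^2-x_4(x_1-1)^2$, subject to
$$\begin{aligned}
\dot x_1&=u, & \dot x_2&=\psi(x_6)\,x_1, & \dot x_3&=\kappa(x_6)\,x_2u,\\
\dot x_4&=\kappa(x_6)\,x_3u,\quad & \dot x_5&=\tfrac12x_1^2, & \dot x_6&=1,
\end{aligned}$$
$$x(0)=(-1,0,0,0,0,0),\qquad |u|\le1 .$$

Let $u^*=0$ on $(1,4)$ and $u^*=1$ elsewhere. Then $x_1^*$ equals $t-1$, $0$ and $t-4$ on the three arcs. Further,
$$x_i^*=p_i^*=0\ \ (i=2,3,4),\qquad p_5^*=-1,\qquad p_6^*=0,\qquad \sigma^*=p_1^*=\tfrac12(x_1^*)^2 .$$
Thus (VI), (H0) and (H1) hold.

In (2.2) we have $z_1=y$ and $z_4=0$, and the left-hand side equals $\|y\|_2^2$. Since $y=y(5)$ on $[4,5]$, condition (H2) holds with $m=1/2$.

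**Theorem 4.1.** *There is a nonzero $\Theta\in C_c^\infty(2,3)$ with the following property. For every integer $l\ge0$ and every $\varepsilon>0$, problem* (P) *has an admissible control $u^0$ with*
$$u^0-u^*\in C_c^\infty(1,4),\qquad \|u^0-u^*\|_{C^l}\le\varepsilon,$$
*such that Theorem 3.2 applies to the starting point formed by $u^0$, its state and its adjoint, and the resulting Lagrange–Newton sequence satisfies:*

(a) *$\|x^j-x^*\|_2\ge\theta^{\varphi^j}$ for some $\theta\in(0,1)$ and all large $j$;*

(b) *$\|u^j-u^*-\Theta\cos(\omega_jt)\|_\infty\to0$ for some numbers $\omega_j\to\infty$;*

(c) *for all $j\ge1$, $\sigma^j=\sigma^*$, $u^j=1$ outside $[1,4]$, and $|u^j|\le1/2$ on $(1,4)$.*

By (a) and Theorem 3.2, the R-order of the states is exactly $\varphi$, both in $L_2$ and in $L_\infty$. By (b),
$$\|u^j-u^*\|_1\to\tfrac2\pi\|\Theta\|_1>0 .$$
Since $u^j\to u^*$ weakly, no subsequence of the controls converges in $L_1$. In contrast, for small $\varepsilon$, Proposition 3.4 applies to the same starting point.

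### 4.2. Reduction to a recursion

Fix a smooth function $\beta$ with $\beta(0)=0$, $\beta(5)=1$ and $\dot\beta\in C_c^\infty(3,4)$. For a parameter $\eta>0$ put $s_0=\sqrt\eta$, and $s_j=0$ for $j\ge1$. We look for iterates of the form
$$u^j=u^*+a_j\dot\psi+U_j+s_j\dot\beta,\qquad p_4^j\equiv b_j,\tag{4.1}$$
where $a_j,b_j\in\mathbb R$ and $U_j=\dot Y_j$ with $Y_j\in C_c^\infty(I)$. Put $Z_j=a_j+\mathrm ib_j$.

The symbol $\Delta$ denotes the backward difference in $j$, and differences with index $0$ are zero. Define
$$\alpha_j=\operatorname{Im}\big(\overline{\Delta Z_j}\,\Delta Z_{j+1}\big),\qquad \Lambda_j=(\Delta U_j,\Delta Y_{j+1}).\tag{4.2}$$

**Lemma 4.2.** *Suppose that*
$$Z_0=(-2+\mathrm i)\eta,\qquad Z_1=-\mathrm i\eta,\qquad Z_{j+1}=\mathrm i\Lambda_j\,\Delta Z_j\quad(j\ge1),\tag{4.3}$$
$$Y_1=0,\qquad Y_{j+1}=\alpha_j\,\Delta U_j\quad(j\ge1),\tag{4.4}$$
*and that the controls* (4.1) *satisfy $|u^j|\le1$. Then they are the controls of a Lagrange–Newton sequence starting from $u^0$, its state and its adjoint. Moreover, $\sigma^j=\sigma^*$ for $j\ge1$.*

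*Proof.* All iterates have $x_6=t$ and $p_5=-1$. The components $x_5$ and $p_6$ are found by quadrature and enter no other equation. Denote the linearization of a product by
$$\{AB\}=A^{j+1}B^j+A^j(B^{j+1}-B^j).$$
The remaining equations in (3.1), (3.2) for the iterate $j+1$ are
$$\dot x_1=u,\qquad \dot x_2=\psi x_1,\qquad \dot x_3=\kappa\{x_2u\},\qquad \dot x_4=\kappa\{x_3u\},$$
$$\dot p_1=x_1-\psi p_2,\qquad \dot p_2=-\kappa\{p_3u\},\qquad \dot p_3=-\kappa\{p_4u\},\qquad \dot p_4=0,$$
$$\sigma=p_1+\kappa\,(\{x_2p_3\}+\{p_4x_3\}).$$
The initial state is fixed, and at $t=5$ we need
$$p_1=\tfrac12+2\{x_4(x_1-1)\},\qquad p_2=p_3=0,\qquad p_4=x_4+\{(x_1-1)^2\}.$$

We insert the controls (4.1) and show by induction that $p_4^j=b_j$ and
$$x_3^j=a_jY_j-\Delta a_j\Delta Y_j,\qquad p_3^j=-b_jY_j+\Delta b_j\Delta Y_j.\tag{4.5}$$
For every $j$ we have $x_1^j=x_1^*+a_j\psi+Y_j+s_j\beta$, and $x_2^j=a_j$ on $[2,5]$. For $j=0$, the nonlinear equations give
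$$x_3^0=a_0Y_0,\qquad x_4^0(5)=0,\qquad p_4^0=s_0^2=b_0,\qquad p_3^0=-b_0Y_0 .$$

Assume the assertion for $j$. Then $x_3^{j+1}=a_jY_{j+1}+\Delta a_{j+1}Y_j$, which is the first formula in (4.5). Integration by parts gives
$$\begin{aligned}
x_4^{j+1}(5)&=(x_3^{j+1},U_j)+(x_3^j,\Delta U_{j+1})\\
&=a_j(\Delta Y_{j+1},U_j)+a_j(Y_j,\Delta U_{j+1})-\Delta a_j(\Delta Y_j,\Delta U_{j+1})\\
&=\Lambda_j\Delta a_j .
\end{aligned}$$
Hence $p_4^{j+1}=\Lambda_j\Delta a_j-s_j^2=b_{j+1}$ by (4.3).

The same calculations, with $-b$ in place of $a$, give the second formula in (4.5) and
$$p_2^{j+1}=-\Lambda_j\Delta b_j=a_{j+1}\qquad\text{on }[0,2].$$
Therefore $\dot p_1^{j+1}=x_1^*+Y_{j+1}$. Also $p_1^{j+1}(5)=1/2$, because $x_4^0(5)=x_4^1(5)=0$ and $s_j=0$ for $j\ge1$. By (4.4),
$$p_1^{j+1}=\sigma^*+\alpha_j\Delta Y_j .$$
Finally, (4.5) yields, on $[2,3]$,
$$\{x_2p_3\}+\{p_4x_3\}=(\Delta a_{j+1}\Delta b_j-\Delta b_{j+1}\Delta a_j)\,\Delta Y_j=-\alpha_j\Delta Y_j .$$
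Thus $\sigma^{j+1}=\sigma^*$, and (3.3) holds. □

Recursion (4.4) displays a loss of derivatives. Each step differentiates once and multiplies by $\alpha_j$, so a wave of frequency $\omega$ grows as long as $\alpha_j\omega$ is large. We shall place in $Y_0$ one wave for each late step, timed to reach amplitude one at that step. This is a gliding hump construction. The difficulty is that the numbers $\alpha_j$ themselves depend on the waves.

To separate the two dependencies, put
$$S_j=(U_j,\Delta U_j),\qquad V_j=\|\Delta U_j\|_2^2 .\tag{4.6}$$
Under (4.4) we have $(\Delta U_j,\Delta Y_{j+1})=\alpha_jV_j+(U_{j-1},Y_j)$. Thus the second formula in (4.2) is equivalent to
$$\Lambda_j=\alpha_jV_j+\alpha_{j-1}S_{j-1}\qquad(j\ge1;\ \alpha_0=S_0=0).\tag{4.7}$$
For the moment we disregard (4.6), and treat $S_j,V_j$ as given numbers with
$$S_1=0,\qquad 0\le S_j\le V_j\le1,\qquad V_j>0\quad(j\ge1),\qquad S_j\ge c_0\quad(j\ge j_0).\tag{4.8}$$
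Here $c_0\in(0,1)$ and $j_0\ge6$ are fixed. For all integers $j$ let
$$\gamma_j=\max\{1,\,1.3^{\,j-j_0-3}\},\qquad \tau_j=\eta^{\gamma_j/2}.$$

**Lemma 4.3.** *Let $\eta$ be sufficiently small, depending only on $c_0$ and $j_0$. For data satisfying* (4.8), *equations* (4.3), (4.7) *and the definition of $\alpha_j$ in* (4.2) *have a unique solution. Each $\alpha_j$, $j\ge1$, is positive and depends continuously on $(S_i,V_i)_{i\le j}$. Moreover, $|Z_j|\le3\eta$, $Z_j\to0$, and*

(i) *$\alpha_1\le\eta$, and $\alpha_j\le\tau_j^2\alpha_{j-1}$ for $j\ge2$;*

(ii) *$\alpha_{j+3}\le\alpha_j^2$ for $j\ge1$;*

(iii) *$\alpha_{j+3}\ge c_0^2\,\alpha_{j+1}^2\alpha_j$ for $j\ge j_0$.*

*Proof.* Write
$$n_j=|\Delta Z_j|,\qquad q_j=n_{j+1}/n_j,\qquad \overline{\Delta Z_j}\,\Delta Z_{j+1}=-R_j+\mathrm i\alpha_j .$$
From (4.3) we obtain $n_1^2=8\eta^2$, $R_1=2\eta^2$ and $\alpha_1=2\eta^2+n_1^2\Lambda_1$. For $j\ge2$, the relation $\Delta Z_{j+1}=\mathrm i\Lambda_j\Delta Z_j-\mathrm i\Lambda_{j-1}\Delta Z_{j-1}$ gives
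$$R_j=\Lambda_{j-1}\alpha_{j-1},\qquad \alpha_j=\Lambda_{j-1}R_{j-1}+n_j^2\Lambda_j .\tag{4.9}$$

We construct the solution inductively, together with the bounds $\alpha_j,\Lambda_j,R_j>0$ and $q_j\le1$. For $j=1$, (4.7) gives $0<\Lambda_1\le3\eta^2$. Hence $n_2=\eta+O(\eta^3)$ and $1/4\le q_1\le1/2$.

Let $j\ge2$, and assume these bounds for smaller indices. Then $n_j\le3\eta$, and (4.7), (4.9) determine
$$\Lambda_j=\frac{\Lambda_{j-1}R_{j-1}V_j+\alpha_{j-1}S_{j-1}}{1-n_j^2V_j}>0 .$$
This gives existence, uniqueness, positivity and continuity at step $j$. Since $R_{j-1}\le9\eta^2$ and $\alpha_{j-1}S_{j-1}\le\Lambda_{j-1}$, we have $\Lambda_j\le2\Lambda_{j-1}$. Since $S_1=0$, we even have $\Lambda_2\le3\eta^2\Lambda_1$.

By (4.9), $n_jn_{j+1}\ge\Lambda_{j-1}n_{j-1}n_j$. On the other hand, $n_{j+1}\le\Lambda_jn_j+\Lambda_{j-1}n_{j-1}$. Therefore
$$\Lambda_{j-1}\le q_{j-1}q_j\le3\Lambda_{j-1}.\tag{4.10}$$
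Using $\alpha_j\le n_jn_{j+1}$ and $\alpha_{j-1}\ge n_{j-1}^2\Lambda_{j-1}$, we also get
$$\alpha_j\le3q_{j-1}\alpha_{j-1}.\tag{4.11}$$

It follows from (4.10) that $q_2\le36\eta^2$ and
$$q_j\le3q_{j-2}\,\Lambda_{j-1}/\Lambda_{j-2}\qquad(j\ge3).$$
In particular, $q_3\le5\eta^2$ and $q_j\le6q_{j-2}$. Put $C_0=36/c_0$. For small $\eta$ we obtain $C_0q_j\le\eta$ whenever $2\le j\le j_0+2$.

For $j\ge j_0+3$, (4.7) and (4.11) give
$$\Lambda_{j-2}\ge c_0\alpha_{j-3},\qquad \Lambda_{j-1}\le\alpha_{j-1}+\alpha_{j-2}\le12q_{j-3}\alpha_{j-3}.$$
Hence $q_j\le C_0q_{j-2}q_{j-3}$. As $1.3^3<2.3$, we have $\gamma_{j+1}\le\gamma_{j-1}+\gamma_{j-2}$. Thus, in all cases,
$$C_0q_j\le\eta^{\gamma_{j+1}}\qquad(j\ge2).$$
This closes the induction.

The last bound and (4.11) prove (i) for $j\ge3$. The first two cases follow from $\alpha_1\le4\eta^2$ and $\alpha_2\le q_2n_2^2\le q_2\alpha_1$. Now $\Lambda_{j+1}\le2\alpha_j$, and $|Z_{j+1}|=\Lambda_jn_j$ gives the assertions on $Z_j$. By (4.10),
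$$\alpha_{j+3}\le n_{j+3}^2\le(3\Lambda_{j+1}n_{j+1})^2\le(18\eta\,\alpha_j)^2,$$
which proves (ii). Finally, (4.9) gives $\alpha_{j+3}\ge\Lambda_{j+2}\Lambda_{j+1}\alpha_{j+1}$. Together with (4.7) and (4.8), this proves (iii). □

### 4.3. Construction of the starting point

Let $\Theta$ and $\Theta_0$ be translates of each other with disjoint supports in $I$. We take them as rescaled copies of the standard bump function $\exp(-1/(1-t^2))$, with $\|\Theta\|_\infty=1/4$. Then $\|\Theta^{(s)}\|_\infty\le C^{s+1}(s!)^2$, so
$$\Gamma_j:=2^{j+1}\max_{s\le j+1}\|\Theta^{(s)}\|_\infty\le\exp\big(C(j+1)^2\big).$$
Fix
$$c_0=\tfrac14\|\Theta\|_2^2,\qquad j_0=2l+6 .$$

Given data (4.8), take $\alpha_j$ from Lemma 4.3. Recursion (4.4) then gives $U_j=Q_j(\partial)Y_0$, with the real polynomials
$$Q_0(\zeta)=\zeta,\qquad Q_1=0,\qquad Q_{j+1}=\alpha_j\,\zeta\,(Q_j-Q_{j-1}).$$
Define
$$\omega_\nu=(\alpha_{\nu-1}\alpha_\nu)^{-1/2},\qquad Y_0=\eta\,\Theta_0+\sum_{\nu\ge j_0}\operatorname{Re}\frac{\Theta(t)\exp(\mathrm i\omega_\nu t)}{Q_\nu(\mathrm i\omega_\nu)} .\tag{4.12}$$
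Let $P_j=\Theta\cos(\omega_jt)$ for $j\ge j_0$, and $P_j=0$ for $j<j_0$.

**Lemma 4.4.** *For small $\eta$ the following assertions hold, uniformly with respect to the data* (4.8).

(i) *The series* (4.12) *is well defined and converges in every $C^s$. Moreover, $\|Y_0\|_{C^{l+1}}\to0$ as $\eta\to0$.*

(ii) *$\|U_j-P_j\|_\infty\to0$ as $j\to\infty$, and $\sup_j\|U_j-P_j\|_\infty\to0$ as $\eta\to0$.*

(iii) *$(U_{j+1},U_j)\le0$ for all $j\ge0$.*

*Proof.* Fix $\nu\ge j_0$, and write $\omega=\omega_\nu$ and $\xi_i=\alpha_i\omega$. Lemma 4.3(i) gives
$$\omega^{-1}\le\tau_\nu,\qquad \xi_i\ge2\xi_{i+1},\qquad \xi_{\nu-1}\ge\tau_\nu^{-1},\qquad \xi_i\le\tau_i\quad(i\ge\nu).$$
For a polynomial $Q$, let $\widehat Q$ be obtained by taking the absolute values of its coefficients. Put $A_j=\widehat Q_j(\omega)$, and
$$\Pi_0=\Pi_1=\omega,\qquad \Pi_j=\omega\,\xi_1\cdots\xi_{j-1}\quad(j\ge2).$$
For $j\ge2$, $\Pi_j$ is the modulus of the leading term of $Q_j(\mathrm i\omega)$.

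We have $A_0=\omega$, $A_1=0$ and $A_{j+1}\le\xi_j(A_j+A_{j-1})$. By induction,
$$A_j\le\Pi_j\prod_{i<\nu}(1+\xi_i^{-1})\le\exp(2\tau_\nu)\,\Pi_j\le\tfrac32\Pi_j\qquad(j\le\nu).$$
Hence $|Q_\nu(\mathrm i\omega)|\ge2\Pi_\nu-A_\nu\ge\Pi_\nu/2$. For $j<\nu$ we have $\Pi_j\le\tau_\nu\Pi_\nu$. For $j>\nu$ the recursion gives, inductively, $A_j\le3\tau_{j-1}\Pi_\nu\le\frac32\Pi_\nu$. Altogether,
$$\frac{\widehat Q_j(\omega_\nu)}{|Q_\nu(\mathrm i\omega_\nu)|}\le
\begin{cases}3\tau_\nu,&j<\nu,\\ 3,&j=\nu,\\ 6\tau_{j-1},&j>\nu.\end{cases}\tag{4.13}$$

(i) For $1\le i\le\nu-4$, Lemma 4.3(ii) gives $\alpha_i^2\ge\alpha_{\nu-1}\ge\omega^{-1}$, that is, $\xi_i\ge\omega^{1/2}$. Thus $\Pi_\nu\ge\omega^{\nu/2-1}$. The $C^s$-norm of the $\nu$-th summand in (4.12) is therefore at most
$$C_s\,\omega_\nu^{\,s+1-\nu/2}\le C_s\tau_\nu\qquad(\nu\ge2s+4).$$
Both assertions follow, since $j_0=2(l+1)+4$.

(ii) If $\deg Q\le j+1$ and $\omega\ge1$, Leibniz' rule gives
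$$\big\|Q(\partial)\big(\Theta\exp(\mathrm i\omega t)\big)-Q(\mathrm i\omega)\,\Theta\exp(\mathrm i\omega t)\big\|_\infty\le\Gamma_j\,\widehat Q(\omega)/\omega .$$
In particular, $\|Q(\partial)(\Theta\exp(\mathrm i\omega t))\|_\infty\le2\Gamma_j\widehat Q(\omega)$. We use the first bound for the summand $\nu=j$ and the second for all others.

Further, $\|Q_j(\partial)\Theta_0\|_\infty\le\Gamma_j\widehat Q_j(1)$. Here $\widehat Q_j(1)\le1$ for all $j$, and $\widehat Q_j(1)\le2\alpha_{j-1}$ for $j\ge2$. With (4.13) we obtain
$$\|U_j-P_j\|_\infty\le12\,\Gamma_j\Big((j+1)\tau_{j-1}+\sum_{\nu\ge j}\tau_\nu\Big).$$
The numbers $\tau_j$ decay doubly exponentially, so the right-hand side tends to zero as $j\to\infty$. For each fixed $j$ it decreases to zero as $\eta\downarrow0$. This proves (ii).

(iii) We show that $(\partial^sU_{j+1},\partial^sU_j)\le0$ for all $s\ge0$. For $j=0,1$ this holds because $U_1=0$. For $j\ge2$, two applications of (4.4) give
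$$\begin{aligned}
(\partial^sU_{j+1},\partial^sU_j)&=-\alpha_j\,(\partial^{s+1}U_{j-1},\partial^sU_j)\\
&=-\alpha_j\alpha_{j-1}\big(\|\partial^{s+1}U_{j-1}\|_2^2-(\partial^{s+1}U_{j-1},\partial^{s+1}U_{j-2})\big).
\end{aligned}$$
The last expression is nonpositive by induction. □

*Proof of Theorem 4.1.* As $\eta\to0$, the frequencies $\omega_j\ge\eta^{-1/2}$ tend to infinity uniformly. Hence $\|P_j\|_2^2\to2c_0$ uniformly for $j\ge j_0$. By Lemmas 4.3 and 4.4, we can fix $\eta$ so small that, for all data (4.8),
$$\|U_j\|_\infty\le\tfrac12\quad(j\ge0),\qquad \|U_j\|_2^2\ge c_0\quad(j\ge j_0).\tag{4.14}$$
We may also assume that the controls (4.1) satisfy $|u^j|\le1/2$ on $(1,4)$ and $\|u^0-u^*\|_{C^l}\le\varepsilon$. The starting point has $D_0=0$, and $e_0\le\varepsilon_0$ for small $\eta$.

It remains to choose the data so that (4.6) holds. Define positive numbers
$$\underline V_1=\eta^2\|\dot\Theta\|_2^2,\qquad \underline V_{j+1}=\underline V_j\cdot\min\alpha_j^2 .$$
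The minimum is taken over the compact set of all $(S_i,V_i)_{i\le j}$ satisfying (4.8) and $V_i\ge\underline V_i$. Let $\mathcal K$ be the set of sequences satisfying (4.8) and $V_j\ge\underline V_j$ for all $j$. It is nonempty, convex, and compact in the product topology.

To an element of $\mathcal K$ assign, through (4.12), the numbers
$$S_j'=(U_j,\Delta U_j),\qquad V_j'=\|\Delta U_j\|_2^2 .$$
This map is continuous by Lemmas 4.3 and 4.4(i). We check that it maps $\mathcal K$ into itself.

Clearly $S_1'=0$. Lemma 4.4(iii) and (4.14) give
$$\|U_j\|_2^2\le S_j'\le V_j'\le1,\qquad S_j'\ge c_0\quad(j\ge j_0).$$
Since $\Theta$ and $\Theta_0$ have disjoint supports, $V_1'\ge\underline V_1$. Poincaré's inequality on $(2,3)$ yields
$$V_{j+1}'\ge\|U_{j+1}\|_2^2\ge\|Y_{j+1}\|_2^2=\alpha_j^2V_j' .$$
Hence $V_j'\ge\underline V_j$ for all $j$.

By Tychonoff's theorem [16], a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At a fixed point (4.6) holds, and therefore so do (4.2)–(4.4). Lemma 4.2 now provides a Lagrange–Newton sequence. Its controls lie in $\mathcal U_\delta$, so by Lemma 3.3 it is the sequence of Theorem 3.2.

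Assertion (c) holds by construction. Assertion (b) follows from Lemma 4.4(ii) and $a_j\to0$.

To prove (a), put $\mu_j=-\log(c_0\alpha_j)$. Lemma 4.3(iii) reads
$$\mu_{j+3}\le2\mu_{j+1}+\mu_j\qquad(j\ge j_0).$$
Since $\varphi^3=2\varphi+1$, there is $M>0$ with $\mu_j\le M\varphi^j$ for all $j\ge j_0$. For these $j$,
$$\|x_1^{j+1}-x_1^*\|_2\ge\|Y_{j+1}\|_2=\alpha_jV_j^{1/2}\ge c_0\alpha_j\ge\exp(-M\varphi^j).$$
This is (a) with $\theta=\exp(-M/\varphi)$. □
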